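# A Short Convexity Proof for the Charge Increment Domain of Concave Charging Power Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scheduling models for electric vehicles with adjustable recharge rates bound the charge gained in a time step by a non-linear function of the initial state of charge. Löbel, Borndörfer and Weider showed that the admissible pairs form a convex set if the constant voltage part of the charging power profile is concave. We prove this in a few lines. The charge gained, multiplied by the time needed to gain it, is an integral of convex functions, so one explicit convex inequality describes the set. The proof applies to every continuous concave profile that is positive below full charge. It uses no derivative of the profile and no comparison principle for differential equations.

**2012 ACM Subject Classification** Mathematics of computing → Convex optimization; Applied computing → Transportation

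**Keywords and phrases** Electric Vehicle Scheduling, Non-linear Charging, Charge Increment Domain, Convexity

## 1 Introduction and Earlier Proofs

A battery accepts less power as its *state of charge* (*soc*) approaches its capacity, and an operator may choose to supply less than the battery accepts. To capture both effects in vehicle scheduling, Löbel, Borndörfer and Weider [7] introduce the *charge increment domain* $\Phi$. It consists of the pairs $(y,\varphi)$ such that a battery with *soc* $y$ can gain the charge $\varphi$ within one time step. Their main result [7, Theorem 11] is that $\Phi$ is convex if the maximal charge rate is a concave function of the *soc* in the constant voltage phase. Linear inequalities can then approximate $\Phi$ from the inside, and [8] builds a scheduling model on this. Schaden et al. [10] had earlier worked with the exact maximal energy per time step. To our recollection they also show that it inherits concavity from the maximal power, but we have not re-examined their argument.

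We are aware of two approaches to the theorem. In [7], the upper boundary of $\Phi$ is differentiated twice, the differential equation of the charging process is substituted, and the sign of the result is read off from the derivative of the charge rate. This formula is valid only away from exceptional points, such as the kink between the two charging phases.

The second approach treats the theorem as a case of convex dependence on initial values [9, 6, 4, 5]. The simplest proof we know is that of Keller-Ressel, Mayerhofer and Smirnov [5, Appendix A]. In our setting, it observes that a convex combination of two solutions satisfies a differential inequality, and then applies a comparison theorem of Volkmann [11] to bound it by a third solution. It is stated for locally Lipschitz equations on open sets. A self-contained version for batteries must therefore include the full battery state and prove the comparison step, for instance from monotonicity and the mean value theorem as in [7, Lemma 7].

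Our tool is the convexity of $u^2/v$ for $v>0$ [2, Section 3.1.5]. Its use to convexify an integral is familiar from optimal transport, where it appears in the work of Benamou and Brenier [1]. Dolbeault, Nazaret and Savaré [3] use it with a concave function in the denominator, and identity (5) below is a case of their dual representation. We prove what we need of it on the spot.

In this paper we observe that the charging time becomes an integral of this kind once it is multiplied by the charge increment, which gives the theorem directly. We have not seen this argument elsewhere.

## 2 Charging a Battery at Full Power

We use the notation of [7], with slightly weaker assumptions.

▶ **Definition 1.** *A* charging power profile *is a continuous function $f:[0,1]\to[0,\infty)$ that is positive on $[0,1)$. It is of* CC-CV *(constant current, constant voltage)* type *if*

$$f(y)=f_{CV}(\max\{y,y_V\}) \tag{1}$$

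*for some $y_V\in[0,1)$ and a non-increasing function $f_{CV}$ on $[y_V,1]$ with $f_{CV}(1)=0$.*

The value $f(y)$ is the highest rate at which a battery with *soc* $y$ can be charged.

▶ **Definition 2.** *The* maximum power charge curve *of $f$ is the continuous function $\zeta:[0,\infty]\to[0,1]$ that satisfies, for some $t_{full}\in(0,\infty]$,*

(i) $\zeta(0)=0$,

(ii) $\zeta(t)=1$ *for* $t\ge t_{full}$,

(iii) $\zeta'(t)=f(\zeta(t))>0$ *for* $0\le t<t_{full}$.

Thus $\zeta$ increases strictly from $0$ to $1$ on $[0,t_{full}]$. We write $\zeta^{-1}(y)$ for the first time at which it reaches $y$.

These definitions include the setting of [7], where all profiles are of CC-CV type and positivity on $[0,1)$ follows from the existence of a charge curve. That paper also asks for a differentiable $f_{CV}$ and a finite $t_{full}$. The two demands conflict at $y=1$: a finite slope there gives $f(y)\le L(1-y)$ near $1$ for some $L$, and then the battery never fills in finite time. We impose neither demand, so our proof covers both ways of resolving the conflict.

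## 3 Convexity of the Charge Increment Domain

▶ **Definition 3.** *For a time step $\theta>0$, let $\Delta\zeta(y):=\zeta(\zeta^{-1}(y)+\theta)-y$. The* charge increment domain *is*

$$\Phi:=\{(y,\varphi)\in[0,1]^2\mid \varphi\le\Delta\zeta(y)\}. \tag{2}$$

▶ **Theorem 4.** *If the charging power profile $f$ is concave, then $\Phi$ is convex for every $\theta>0$. In particular, this holds if $f$ is of CC-CV type and $f_{CV}$ is concave.*

**Proof.** Since $\zeta\le1$, the set $\Phi$ lies in the triangle $D:=\{(y,\varphi)\mid y,\varphi\ge0,\ y+\varphi\le1\}$. A point of $D$ with $\varphi>0$ belongs to $\Phi$ exactly if $\zeta$ reaches $y+\varphi$ by the time $\zeta^{-1}(y)+\theta$, that is, if

$$\theta\ \ge\ \zeta^{-1}(y+\varphi)-\zeta^{-1}(y)=\int_y^{y+\varphi}\frac{dx}{f(x)}=\int_0^1\frac{\varphi}{f(y+s\varphi)}\,ds. \tag{3}$$

The two equalities are the substitutions $x=\zeta(t)$ and $x=y+s\varphi$, and the value $\infty$ is allowed. Multiplying by $\varphi$ gives

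$$\Phi=\Big\{(y,\varphi)\in D\ \Big|\ \int_0^1\frac{\varphi^2}{f(y+s\varphi)}\,ds\le\theta\varphi\Big\}, \tag{4}$$

where we set $0/0:=0$, so that the points of $D$ with $\varphi=0$ belong to both sides.

Fix $0<s<1$. The denominator can vanish only at $(y,\varphi)=(1,0)$, and completing the square shows that on all of $D$

$$\frac{\varphi^2}{f(y+s\varphi)}=\max_{a\in\mathbb R}\ \big(2a\varphi-a^2f(y+s\varphi)\big). \tag{5}$$

As $f$ is concave, this is a maximum of convex functions of $(y,\varphi)$. Hence the integral in (4) is convex on $D$. So $\Phi$ is the set where a convex function is at most a linear one, and is therefore convex.

For the last claim, (1) is a non-increasing concave function of a convex function, and hence concave. ◀

The second sentence of Theorem 4 is [7, Theorem 11]. Its consequence for linear models follows at once.

▶ **Corollary 5.** *If $f$ is concave, then $\Delta\zeta$ is concave, so no piecewise linear interpolation of $\Delta\zeta$ on $[0,1]$ overestimates the charge increment.*

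**Proof.** The graph of $\Delta\zeta$ lies in $\Phi$, and by Theorem 4 so does each of its chords. ◀

The multiplication by $\varphi$ cannot be skipped, because the charging time in (3) need not be convex.

▶ **Example 6.** For $f(y)=1-y$, the charging time is $T(y,\varphi)=\ln\frac{1-y}{1-y-\varphi}$. We have $T(0,\frac12)=\ln2$ and $T(\frac12,0)=0$, while the midpoint gives $T(\frac14,\frac14)=\ln\frac32>\frac12\ln2$.

The earlier proofs study how the final *soc* responds to a change of the initial one, either by differentiating it or by comparing charging processes. The proof above needs neither step. It uses the differential equation once, to write down the charging time, and the rest is the algebraic identity (5). The kink at $y_V$ and a battery that fills during the time step require no separate cases, and convexity can be read off from the explicit description (4).
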